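# A SHORT PROOF OF CONSISTENCY FOR LEAST SQUARES WITH MAXIMUM-NORM REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the consistency theorem of Dimovski and Stojkovska for least squares with the penalty $\lambda_n\max_j|\beta_j|$. The number of regressors is fixed, the design is nonrandom with $X^TX/n$ tending to a nonsingular matrix, the errors are i.i.d. and centered with finite variance, and $\lambda_n/n\to\lambda_0\ge0$. The proof adds two inequalities and computes one variance. It yields convergence in mean square to the minimizer of the limiting criterion, with an explicit bound. The same calculation gives the limit distribution, in a corrected form, when $\lambda_n/\sqrt n$ converges and the rows of the design are uniformly $o(\sqrt n)$.

*2000 Mathematics Subject Classification.* 62J05, 62J07, 62F12.

*Key words and phrases.* linear regression, regularization, maximum norm, consistency, basic inequality.

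## 1. Introduction

Regularization reduces the variability of least-squares estimates by penalizing large coefficients. The Ridge method measures the coefficients in the $L_2$-norm, and LASSO, [11], in the $L_1$-norm. For regressors of comparable influence, Dimovski and Stojkovska, [4], proposed the $L_\infty$-norm and called the method the Maximum Absolute Shrinkage Operator (MASO). Their main result, [4, Theorem 1], concerns a fixed number of regressors, a nonsingular limiting design, and regularization parameters with $\lambda_n/n\to\lambda_0$. It states that the estimator converges in probability to the minimizer of a limiting criterion. When $\lambda_0=0$, this minimizer is the true parameter.

The proof in [4] follows that of Knight and Fu, [7], for LASSO, and has four stages. A law of large numbers gives pointwise convergence of the criterion. The convexity lemma of Pollard, [9], makes the convergence uniform on compact sets. The estimator is shown to be bounded in probability. Finally, convergence of the criteria is transferred to their minimizers. The method of Hjort and Pollard, [6], removes the third stage, but still needs the convexity lemma and a second lemma on nearness of minimizers. The recent treatment of convex estimators in [2] also passes through uniform convergence and localization.

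Our proof needs none of these four stages. We compare the estimator directly with the minimizer of the limiting criterion. Each of the two points is optimal for its own criterion, and the sum of the two resulting inequalities bounds the distance between them. The only random term in the bound is $X^T\epsilon/n$, whose second moment is explicit.

The ingredients are classical. The first inequality is the "basic inequality" of LASSO theory, [3, Chapter 6], which at the true parameter is the familiar way to handle $\lambda_0=0$. Playing two optimality conditions against each other is a standard device in perturbation analysis. The closest general statement is [1, Proposition 4.32], and strong convexity is used in a similar way for the LASSO path in [8]. We claim no novelty for this device. Our contribution is to use it for a direct proof of the whole theorem, including $\lambda_0>0$.

The same calculation gives the limit distribution of the estimator. The formula in [4, Theorem 2] is incorrect for some parameter vectors, so we prove a corrected one. Its form is known from Hejný, Wallin, Bogdan and Kos, [5, Theorem 2.1], who treat convex penalties with a random design by the method of [7].

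Section 2 fixes the model and the notation. Section 3 contains the new proof, followed by the limit distribution and an application to the MASO-Ridge estimator. Examples are given in Section 4, and conclusions in Section 5.

## 2. Preliminaries

We work with the linear model

$$y=X\beta+\epsilon, \tag{1}$$

in which:

- $X$ is a nonrandom $n\times p$ matrix of rank $p$, with rows $\mathbf x_1^T,\dots,\mathbf x_n^T$,
- $\beta\in\mathbb R^p$ is the unknown parameter, and $p$ does not depend on $n$,
- the errors $\epsilon_1,\dots,\epsilon_n$ are i.i.d., with a fixed distribution of mean $0$ and variance $\sigma^2<\infty$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\phi\|_\infty=\max_j|\phi_j|$. For a nonrandom $\lambda_n\ge0$, put

$$C_n=\frac1nX^TX,\qquad \xi_n=\frac1nX^T\epsilon,\qquad \mu_n=\frac{\lambda_n}{n},$$

and let $\kappa_n>0$ be the smallest eigenvalue of $C_n$. The MASO estimator $\hat\beta_n$ is the minimizer of

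$$Z_n(\phi)=\frac1n\|y-X\phi\|^2+\mu_n\|\phi\|_\infty. \tag{2}$$

Substituting (1) into (2) gives

$$Z_n(\phi)=(\phi-\beta)^TC_n(\phi-\beta)-2(\phi-\beta)^T\xi_n+\mu_n\|\phi\|_\infty+\frac1n\|\epsilon\|^2. \tag{3}$$

Since the errors are centered and uncorrelated,

$$E\|\xi_n\|^2=\frac{\sigma^2}{n^2}\sum_{i=1}^n\|\mathbf x_i\|^2=\frac{\sigma^2\operatorname{tr}C_n}{n}. \tag{4}$$

Every function minimized below is a positive definite quadratic plus a convex Lipschitz function. Such a function is continuous, strictly convex and tends to infinity with $\|\phi\|$, so it has exactly one minimizer.

## 3. New proof of consistency

3.1. **Consistency of the MASO estimator.** The conditions on the design in [4] and [7] are the following.

**Assumption 1.** *For some nonnegative definite matrix $C$,*

$$C_n\to C, \tag{5}$$

*and*

$$\frac1n\max_{1\le i\le n}\|\mathbf x_i\|^2\to0. \tag{6}$$

The next theorem contains [4, Theorem 1]. It does not use (6).

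**Theorem 1.** *Suppose that (5) holds with $C$ nonsingular, and that $\lambda_n/n\to\lambda_0\ge0$. Let $b$ be the minimizer of*

$$Z(\phi)=(\phi-\beta)^TC(\phi-\beta)+\lambda_0\|\phi\|_\infty.$$

*Then $\hat\beta_n\to b$ in mean square, and hence in probability. If $\lambda_n=o(n)$, then $b=\beta$, so $\hat\beta_n$ is consistent.*

*Proof.* Put $d=\hat\beta_n-b$ and $\Delta=\|b+d\|_\infty-\|b\|_\infty$. Since $b+d$ minimizes $Z_n$, formula (3) gives

$$0\le Z_n(b)-Z_n(b+d)=-d^TC_nd-2d^TC_n(b-\beta)+2d^T\xi_n-\mu_n\Delta. \tag{7}$$

For $0<t\le1$, the triangle inequality applied to $(1-t)b+t(b+d)$ gives $\|b+td\|_\infty\le\|b\|_\infty+t\Delta$. Since $b$ minimizes $Z$,

$$0\le\frac{Z(b+td)-Z(b)}{t}\le t\,d^TCd+2d^TC(b-\beta)+\lambda_0\Delta. \tag{8}$$

Add (7) and (8) and let $t\downarrow0$:

$$d^TC_nd\le2d^T\xi_n-2d^T(C_n-C)(b-\beta)+(\lambda_0-\mu_n)\Delta.$$

The left side is at least $\kappa_n\|d\|^2$, and $|\Delta|\le\|d\|_\infty\le\|d\|$. By the Cauchy–Schwarz inequality,

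$$\kappa_n\|\hat\beta_n-b\|\le2\|\xi_n\|+2\|(C_n-C)(b-\beta)\|+|\mu_n-\lambda_0|. \tag{9}$$

Here $\kappa_n$ tends to the smallest eigenvalue of $C$, which is positive. The last two terms are nonrandom and tend to $0$, and $E\|\xi_n\|^2\to0$ by (4). Hence $E\|\hat\beta_n-b\|^2\to0$. If $\lambda_0=0$, then $Z$ is minimized at $\beta$. □

Note that (4), (9) and Minkowski's inequality give, for every $n$,

$$\big(E\|\hat\beta_n-b\|^2\big)^{1/2}\le\frac1{\kappa_n}\left(2\sigma\sqrt{\frac{\operatorname{tr}C_n}{n}}+2\|(C_n-C)(b-\beta)\|+|\mu_n-\lambda_0|\right).$$

The errors enter only through (4), so they need only be centered and uncorrelated, with variance $\sigma^2$. The term $\|\epsilon\|^2/n$ cancels in (7) and never has to be estimated. In [4] it is handled by Chebyshev's inequality, a step which as written requires a fourth moment.

3.2. **Limit distribution of the MASO estimator.** The proof of Theorem 1 is now complete. For the remaining results, we record its calculation in a general form.

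**Lemma 1.** *Let $A$ and $B$ be positive definite matrices, and let $\kappa$ be the smallest eigenvalue of $A$. Let $v,w\in\mathbb R^p$ and $\lambda,\mu\ge0$, and let $g$ be a convex function with $|g(u)-g(u')|\le\|u-u'\|$ for all $u,u'$. Put*

$$F(u)=u^TAu-2u^Tw+\mu g(u),\qquad G(u)=u^TBu-2u^Tv+\lambda g(u).$$

*If $b$ minimizes $G$ and $F(a)\le F(b)$, then*

$$\kappa\|a-b\|\le2\|w-v\|+2\|(A-B)b\|+|\mu-\lambda|.$$

*Proof.* With $d=a-b$, $\Delta=g(a)-g(b)$ and $0<t\le1$, we have

$$0\le F(b)-F(a)=-d^TAd-2d^T(Ab-w)-\mu\Delta,$$

$$0\le\frac{G(b+td)-G(b)}{t}\le t\,d^TBd+2d^T(Bb-v)+\lambda\Delta.$$

Add these, let $t\downarrow0$, and use $d^TAd\ge\kappa\|d\|^2$, $|\Delta|\le\|d\|$ and the Cauchy–Schwarz inequality. □

Taking $A=B$ and $\mu=\lambda$ shows that the minimizer of $G$ is a Lipschitz function of $v$. In particular, the estimators in this paper are continuous in $y$, and so are measurable. This is the usual Lipschitz property of proximal maps, on which the approach to penalized estimators in [10] is built.

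Let $e_1,\dots,e_p$ be the standard basis and $S=\{\pm e_1,\dots,\pm e_p\}$, so that $\|\phi\|_\infty=\max_{s\in S}s^T\phi$. Define

$$S_\beta=\{s\in S:\ s^T\beta=\|\beta\|_\infty\},\qquad h(u)=\max_{s\in S_\beta}s^Tu.$$

If $\beta=0$, then $h(u)=\|u\|_\infty$. Otherwise, $h(u)$ is the maximum of $u_j\operatorname{sgn}(\beta_j)$ over those $j$ for which $|\beta_j|=\|\beta\|_\infty$. The function $h$ is convex, positively homogeneous and Lipschitz with constant $1$.

**Theorem 2.** *Suppose that Assumption 1 holds with $C$ nonsingular, and that $\lambda_n/\sqrt n\to\lambda_0\ge0$. Then $\sqrt n(\hat\beta_n-\beta)$ converges in distribution to the minimizer of*

$$V(u)=u^TCu-2u^TW+\lambda_0h(u),\qquad W\sim\mathcal N(0,\sigma^2C).$$

*Proof.* We use the Lindeberg–Feller theorem, [12, Proposition 2.27]. It states that if $Y_{n1},\dots,Y_{nn}$ are independent centered vectors with $\sum_i\operatorname{Cov}Y_{ni}\to\Sigma$ and $\sum_iE[\|Y_{ni}\|^2I(\|Y_{ni}\|>\delta)]\to0$ for every $\delta>0$, then $\sum_iY_{ni}\xrightarrow{d}\mathcal N(0,\Sigma)$.

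Take $Y_{ni}=\epsilon_i\mathbf x_i/\sqrt n$. The covariances sum to $\sigma^2C_n$. With $m_n=\max_i\|\mathbf x_i\|/\sqrt n$, the second sum is at most $\operatorname{tr}C_n\cdot E[\epsilon_1^2I(m_n|\epsilon_1|>\delta)]$, which tends to $0$ by (5), (6) and dominated convergence. Thus $W_n=\sqrt n\,\xi_n\xrightarrow{d}W$.

Let $T(w)$ be the minimizer of $u^TCu-2u^Tw+\lambda_0h(u)$. The map $T$ is continuous by Lemma 1, so $b_n=T(W_n)\xrightarrow{d}T(W)$. In particular, $b_n$ is bounded in probability. It remains to compare $b_n$ with $a_n=\sqrt n(\hat\beta_n-\beta)$.

Choose $r>0$ such that $s^T\beta\le\|\beta\|_\infty-2r$ for all $s\in S\setminus S_\beta$. Then

$$\|\beta+z\|_\infty\ge\|\beta\|_\infty+h(z),\quad\text{with equality if }\|z\|\le r. \tag{10}$$

Indeed, the right side is the maximum of $s^T(\beta+z)$ over $S_\beta$. If $\|z\|\le r$, this maximum is at least $\|\beta\|_\infty-r$, while every other $s\in S$ gives at most $\|\beta\|_\infty-r$.

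The vector $a_n$ minimizes $V_n(u)=n\big(Z_n(\beta+u/\sqrt n)-Z_n(\beta)\big)$. By (3) and (10),

$$V_n(u)\ge F_n(u):=u^TC_nu-2u^TW_n+\frac{\lambda_n}{\sqrt n}h(u),$$

with equality if $\|u\|\le r\sqrt n$. The event $\|b_n\|\le r\sqrt n$ has probability tending to $1$, and on it

$$F_n(a_n)\le V_n(a_n)\le V_n(b_n)=F_n(b_n).$$

On this event, Lemma 1 with $A=C_n$, $B=C$, $v=w=W_n$ and $g=h$ gives

$$\kappa_n\|a_n-b_n\|\le2\|(C_n-C)b_n\|+\Big|\frac{\lambda_n}{\sqrt n}-\lambda_0\Big|.$$

The right side tends to $0$ in probability, and $\kappa_n$ has a positive limit. Hence $a_n-b_n\to0$ in probability, and $a_n\xrightarrow{d}T(W)$ by Slutsky's lemma. □

Note that in [4, Theorem 2] the place of $h(u)$ is taken by

$$\max_{1\le j\le p}\{u_j\operatorname{sgn}(\beta_j)I(\beta_j\ne0)+|u_j|I(\beta_j=0)\}. \tag{11}$$

The two statements agree if $\lambda_0=0$ or if all $|\beta_j|$ are equal. Example 1 below shows that the statement with (11) is false in general. The discrepancy arises in formula (16) of [4], where a difference of two maxima is replaced by the maximum of the differences.

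3.3. **Consistency of the MASO-Ridge estimator.** The MASO-Ridge estimator $\hat\beta_n^{mr}$, also introduced in [4], minimizes

$$\|y-X\phi\|^2+\lambda_{1,n}\|\phi\|^2+\lambda_{2,n}\|\phi\|_\infty,$$

where $\lambda_{1,n},\lambda_{2,n}\ge0$ are nonrandom. Its asymptotic behavior is not studied there, but follows at once from Lemma 1.

**Theorem 3.** *Suppose that (5) holds, that $\lambda_{k,n}/n\to\lambda_k\ge0$ for $k=1,2$, and that $C+\lambda_1I_p$ is nonsingular. Then $\hat\beta_n^{mr}$ converges in mean square to the minimizer of*

$$(\phi-\beta)^TC(\phi-\beta)+\lambda_1\|\phi\|^2+\lambda_2\|\phi\|_\infty.$$

*If $\lambda_1=\lambda_2=0$, this minimizer is $\beta$.*

*Proof.* Apply Lemma 1 with $g=\|\cdot\|_\infty$ and

$$A=C_n+\frac{\lambda_{1,n}}nI_p,\quad w=C_n\beta+\xi_n,\quad \mu=\frac{\lambda_{2,n}}n,$$

$$B=C+\lambda_1I_p,\quad v=C\beta,\quad\lambda=\lambda_2.$$

Up to additive constants, $F$ is the MASO-Ridge criterion divided by $n$, and $G$ is the limiting criterion. So we may take $a=\hat\beta_n^{mr}$. The smallest eigenvalue of $A$ has a positive limit, and the right side of the bound tends to $0$ in mean square by (4) and (5). □

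## 4. Examples

**Example 1.** *Let $p=2$, $\mathbf x_i=(1,(-1)^i)^T$, $\beta=(2,1)^T$ and $\lambda_n=2\sqrt n$.*

Assumption 1 holds with $C=I_2$, and $\lambda_n/\sqrt n=2$. Here $h(u)=u_1$, so Theorem 2 gives

$$\sqrt n(\hat\beta_n-\beta)\xrightarrow{d}\mathcal N\big((-1,0)^T,\sigma^2I_2\big).$$

Expression (11) would give instead the minimizer of $\|u\|^2-2u^TW+2\max\{u_1,u_2\}$, with $W\sim\mathcal N(0,\sigma^2I_2)$. The law of that minimizer is unchanged when the two coordinates are exchanged, whereas the law displayed above is not. Thus (11) gives the wrong limit.

**Example 2.** *Under the conditions of Theorem 2, consider the two parameter vectors used in the simulations of [4].*

For $\beta=(3,1.5,0,0,2,0,0,0)^T$ we have $h(u)=u_1$, and the limit is $\mathcal N(-\tfrac12\lambda_0C^{-1}e_1,\ \sigma^2C^{-1})$. So the penalty only shifts the least-squares limit. For $\beta=(0.85,\dots,0.85)^T$ we have $h(u)=\max_ju_j$. In this case of equal influence, for which MASO was designed, the formula of [4] is correct.

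## 5. Conclusions

For a fixed number of regressors and a nonsingular limiting design, the consistency theorem for MASO follows from the two inequalities (7) and (8) and the variance formula (4). No uniform convergence, tightness argument or theorem on convergence of minimizers is needed. The proof also gives convergence in mean square and a bound for every sample size. The same calculation covers the MASO-Ridge estimator and, together with the central limit theorem, gives the corrected limit distribution when $\lambda_n/\sqrt n$ converges.
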